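# One Bit per Parameter: Sharp Regret Bounds for Relaxed Benchmarks over Parametric Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montasser, Shetty and Zhivotovskiy (2025) showed that every VC class $\mathcal H$ on $[0,1]^d$ can be learned online when the comparator must be correct on a $\gamma$-ball around each instance. Their complexity term is the product $\mathsf{vc}(\mathcal H)\cdot d\cdot\log(1/\gamma)$, and they removed the factor $d$ for halfspaces. We determine the exact rate for every class definable in an o-minimal structure. This covers polynomial thresholds, decision trees and standard neural architectures, with no bound on the weights and no continuity in the parameters. Each such class has an integer dimension $k$, at most its VC dimension and at most its number of parameters. The optimal mistake bound is $k\log_2(1/\gamma)+O(1)$, and the minimax regret is asymptotic to $\sqrt{\tfrac12Tk\log(1/\gamma)}$. For semialgebraic classes with $p$ parameters and degree $\Delta$, we prove an explicit bound in which the ambient dimension enters additively. For large degree and small margin, the worst-case mistake bound is $\Theta(p\log(1/\gamma)+pd\log\Delta)$. The upper bounds extend to the Gaussian-smoothed and output-margin benchmarks.

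**Keywords:** online classification, relaxed benchmarks, margin, minimax regret, Littlestone dimension, o-minimality, metric entropy

## 1 Introduction

The number of real parameters is a good guide to the difficulty of learning from independent samples. It says very little about online classification, which is governed by the Littlestone dimension (Littlestone, 1988; Ben-David et al., 2009). A single parameter, as in $x\mapsto\operatorname{sign}(x-\theta)$, lets an adversary force one mistake for each binary digit of $\theta$.

Montasser, Shetty and Zhivotovskiy (2025), henceforth MSZ, avoid this obstacle by weakening the comparator. Their first benchmark charges a hypothesis whenever it errs anywhere within distance $\gamma$ of the instance:

$$\mathsf{OPT}^\gamma_{\mathsf{pert}}=\min_{h\in\mathcal H}\sum_{t=1}^T\max_{z\in B(x_t,\gamma)}\mathbb 1[h(z)\ne y_t].$$

For a threshold, only about $\log_2(1/\gamma)$ digits now matter. For richer classes there are two general ways to build a finite set of experts.

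- **Cover the instance space.** Projecting $\mathcal H$ onto a $\gamma$-grid of $[0,1]^d$ gives the MSZ regret bound $O\big(\sqrt{T\,\mathsf{vc}(\mathcal H)\,d\log(1/\gamma)}\big)$. They construct classes for which this product is necessary.
- **Cover the parameter space.** For halfspaces this gives $O\big(\sqrt{Td\log(1/\gamma)}\big)$, saving a factor $d$ under the root (MSZ; see Gilad-Bachrach et al., 2004, for the realizable rate). The argument needs the decision boundary to move in a Lipschitz way with a bounded parameter.

The second method is fragile. For $\operatorname{sign}(x^\Delta-\theta)$, a uniform parameter grid needs mesh about $\gamma^\Delta$. In a neural network, the weights are unbounded, large terms can cancel, and an arbitrarily small change of weights can move the boundary a long way. One might therefore expect the behavior of halfspaces to be exceptional.

> Does a general parametric class cost $\log(1/\gamma)$ per parameter, as halfspaces do, or can it cost $d\log(1/\gamma)$, as the worst VC classes do?

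We show that the first alternative holds for every definable class, and we find the exact constants.

**Notation and Preliminaries.** The instance space is $\mathcal X=[0,1]^d$ with the $\ell_\infty$ distance, and $B(x,\gamma)$ is the closed ball in $\mathcal X$. We take $0<\gamma\le1/2$. Labels are $\pm1$, $\operatorname{sign}(0)=1$, and $\log$ is the natural logarithm.

Let $\mathsf M_\gamma(\mathcal H)$ be the optimal deterministic mistake bound on sequences with $\mathsf{OPT}^\gamma_{\mathsf{pert}}=0$. This is the Littlestone dimension of the partial class $\mathcal H_\gamma$ of MSZ. Let $\mathsf{Reg}_{T,\gamma}(\mathcal H)$ be the minimax value of $\sum_t\mathbb E\,\mathbb 1[\hat y_t\ne y_t]-\mathsf{OPT}^\gamma_{\mathsf{pert}}$ over randomized learners and sequences of length $T$.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A class $\mathcal H=\{h_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^p$ is *definable* if $\Theta$ and $\{(\theta,x):h_\theta(x)=1\}$ belong to one such structure.

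There is an o-minimal structure containing $\exp$, $\log$ and $\operatorname{erf}$ (Speissegger, 1999). Thus any model evaluated with a bounded number of arithmetic operations, comparisons and calls to these functions is definable. Examples include fixed architectures with sign, ReLU, sigmoid or GELU units and softmax attention (see also Kratsios et al., 2026).

Call two parameters *equivalent* if their classifiers agree almost everywhere on $\mathcal X$. This relation is definable, since a definable set is null exactly when it has empty interior. It therefore has a definable set of representatives. We write $\dim\mathcal H$ for the dimension of that set, which does not depend on the choice. It counts parameters after redundancies are removed, and it is at most $p$. For example, affine halfspaces have dimension $d$.

## 2 Our Contributions

### Main Result I: The Exact Rate for Definable Classes.

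> **Main Result I (Theorems 1, 3 and 5).** Let $\mathcal H$ be definable and let $k=\dim\mathcal H$. Then $k\le\mathsf{vc}(\mathcal H)$. There is a constant $C_{\mathcal H}$ such that, for all $\gamma$ and $T$,
> $$\big|\mathsf M_\gamma(\mathcal H)-k\log_2(1/\gamma)\big|\le C_{\mathcal H},\qquad \mathsf{Reg}_{T,\gamma}(\mathcal H)\le\sqrt{\tfrac T2\big(k\log(1/\gamma)+C_{\mathcal H}\big)}.$$
> If $k\ge1$, then as $\gamma\to0$ and $T/\log(1/\gamma)\to\infty$,
> $$\mathsf{Reg}_{T,\gamma}(\mathcal H)=(1+o(1))\sqrt{\tfrac T2\,k\log(1/\gamma)}.$$

Up to a bounded total error, each halving of the margin costs one mistake per effective parameter. The lower bounds hold for each individual class. The statement is the same for any other norm on $\mathbb R^d$, since changing the norm changes $\gamma$ by a bounded factor.

Finite VC dimension alone does not give such a result. Order the cube by interleaving the binary digits of the coordinates. The initial segments of this order have VC dimension one, yet binary search over dyadic cubes forces $d\log_2(1/\gamma)-O(d)$ mistakes.

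### Main Result II: Explicit Bounds for Semialgebraic Classes.

The constant $C_{\mathcal H}$ may depend on $d$, so its size matters. Call a class *$(p,s,\Delta)$-semialgebraic*, with $\Delta\ge2$, if $\theta\in\mathbb R^p$ and $h_\theta(x)$ is a fixed function of the three-valued signs of $s$ polynomials in $(\theta,x)$ of degree at most $\Delta$.

> **Main Result II (Theorems 1, 7 and 10).** There is an absolute constant $C$ such that every $(p,s,\Delta)$-semialgebraic class satisfies
> $$\mathsf M_\gamma(\mathcal H)\le\overline M:=p\log_2\frac1\gamma+p\log_2\log\frac3\gamma+Cp\big(\log s+d\log(pd\Delta)\big)$$
> and $\mathsf{Reg}_{T,\gamma}(\mathcal H)\le\sqrt{T\overline M/2}$. If $\Delta\ge(2pd)^C$, $s\le\Delta^d$ and $\gamma\le1/\Delta$, the largest mistake bound among such classes is
> $$\Theta\big(p\log(1/\gamma)+pd\log\Delta\big).$$

By comparison, a grid combined with Warren's (1968) bound gives $O(pd\log(1/\gamma)+p\log(s\Delta))$. In the stated range, the grid is optimal at $\gamma=1/\Delta$ and loses a factor of order $d$ as $\gamma\to0$. The ambient dimension is a one-time cost.

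For example, a ReLU network with $W$ weights and $U\le W$ units has $s\le U2^U$ and $\Delta\le U+1$. With no restriction on its weights, its mistake bound is at most

$$W\log_2(1/\gamma)+O\big(W(U+d\log(2dW)+\log\log(3/\gamma))\big).$$

### Main Result III: Gaussian Smoothing and Output Margins.

The other two benchmarks of MSZ are

$$\mathsf{OPT}^{\sigma,\varepsilon}_{\mathsf{gauss}}=\min_{h\in\mathcal H}\sum_t\mathbb 1\big[y_t\,\mathbb E_{z\sim\mathcal N(0,I)}h(x_t+\sigma z)\le\varepsilon\big],\qquad \mathsf{OPT}^{\gamma}_{\mathsf{margin}}=\min_{f\in\mathcal F}\sum_t\mathbb 1[y_tf(x_t)\le\gamma].$$

> **Main Result III (Theorems 1, 3 and 5).** Let $\mathcal H$ be a definable class with $p$ parameters. In each case below, $k$ is an integer with $k\le\min\{p,\mathsf{vc}(\mathcal H)\}$.
> - If $\mathcal H$ is defined on $\mathbb R^d$ and $\sigma,\varepsilon\in(0,1]$, then regret $\sqrt{\frac T2\big(k\log\frac1{\sigma\varepsilon}+C_{\mathcal H}\big)}$ is achievable against $\mathsf{OPT}^{\sigma,\varepsilon}_{\mathsf{gauss}}$.
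> - If $\mathcal H=\operatorname{sign}(\mathcal F)$, each $f\in\mathcal F$ is $L$-Lipschitz in $x$, and $\gamma\le L/2$, then regret $\sqrt{\frac T2\big(k\log\frac L\gamma+C_{\mathcal H}\big)}$ is achievable against $\mathsf{OPT}^{\gamma}_{\mathsf{margin}}$.

Theorem 7 gives explicit versions of both bounds for semialgebraic classes.

## 3 Discussion and Related Work

**Scope.** Our learners aggregate a finite cover and are not computationally efficient in general. We prove matching lower bounds only for the perturbation benchmark. We do not know whether the $\log\log(1/\gamma)$ term in Main Result II can be removed while keeping the same additive term.

**Smoothed Online Learning.** The bounds of Haghtalab et al. (2024) depend on the logarithm of a density ratio. For additive noise of size $\sigma$, that logarithm is of order $d\log(1/\sigma)$, so the same product appears. Blanchard et al. (2026) study which distributional constraints make all VC classes learnable.

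The closest predecessor of our cover is the generalized bracketing of Block, Rakhlin and Simchowitz (2023), which also takes a supremum over a family of distributions. Their regret bounds use a Hölder relation between parameters and predictions. They verify it for affine and polynomial boundaries, with an exponent that worsens with the degree. We need no such relation.

**Neural Networks.** Daniely et al. (2025) bound the mistakes of sign networks independently of their width, assuming margins at hidden neurons. Their bounds grow polynomially in $1/\gamma$. We fix the architecture and require a margin only from the final decision boundary.

**Entropy of Definable Families.** Haussler (1995) and Onshuus and Quiroz (2015) bound covering numbers for one distribution at a time. Our cover must serve all the small balls at once. Johnson and Laskowski (2010) show that a definable class with $p$ parameters induces $O(n^p)$ labelings of $n$ points. On a grid this gives $\gamma^{-pd}$ experts, whereas we obtain $\gamma^{-p}$. A definable metric space can have Hausdorff dimension larger than its o-minimal dimension (Maříková and Walsberg, 2015). Lemma 4 rules this out for uniformly Lipschitz families under the supremum norm.

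**Origins of the Techniques.** We control a worst-case velocity by selecting a point where it is nearly attained. This is Kurdyka's (1998) talweg argument, developed quantitatively by D'Acunto and Kurdyka (2006) and for moving sets by Daniilidis and Drusvyatskiy (2017). Lemmas 4 and 9 use multiparameter forms of it. We also use barycentric spanners (Awerbuch and Kleinberg, 2008), the idea behind Yomdin's quantitative Sard theorem (Yomdin and Comte, 2004), and random constraint sampling (Clarkson and Shor, 1989). The adversary that attains the sharp regret constant is modeled on Horstein's (1963) feedback code.

## 4 Competing with Relaxed Benchmarks through a Single Cover

Call a probability measure on $\mathcal X$ *$M$-spread* if it is a product of $d$ measures, each with density at most $M$. Define the *width* of a Borel set by

$$\operatorname{wd}(A)=\sup\{\mu(A)/M:\ M\ge1,\ \mu\text{ is }M\text{-spread}\}.$$

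Width is subadditive and vanishes on null sets. Hence $\varrho(h,h')=\operatorname{wd}(\{h\ne h'\})$ is a pseudometric. Let $\mathsf N(\mathcal H,\beta)$ be the least size of a $\beta$-cover of $\mathcal H$ in $\varrho$.

For a class on $\mathbb R^d$, put $\mathcal H^\psi=\{h\circ\psi:h\in\mathcal H\}$. Here the bijection $\psi(u)=\frac12\big(\frac1{1-u}-\frac1u\big)$ from $(0,1)$ to $\mathbb R$ acts coordinatewise, and values on $\partial\mathcal X$ are immaterial. This operation preserves definability. For a semialgebraic class, clearing denominators increases the degree to at most $3d\Delta$.

**Theorem 1.** *For a class of Borel classifiers, $\mathsf M_\gamma(\mathcal H)\le\log_2\mathsf N(\mathcal H,\gamma/3)$. Moreover, Algorithm 1 has regret at most $\sqrt{(T/2)\log N}$ against*

1. *$\mathsf{OPT}^\gamma_{\mathsf{pert}}$, with $N=\mathsf N(\mathcal H,\gamma/3)$;*
2. *$\mathsf{OPT}^\gamma_{\mathsf{margin}}$, with $N=\mathsf N(\operatorname{sign}(\mathcal F),\gamma/(3L))$, if $\mathcal F$ is $L$-Lipschitz and $\gamma\le L/2$;*
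3. *$\mathsf{OPT}^{\sigma,\varepsilon}_{\mathsf{gauss}}$, with $N=\mathsf N(\mathcal H^\psi,\sigma\varepsilon/20)$, if $\sigma\le1$.*

> **Algorithm 1.** *Input:* a cover $\mathcal C$ and a measure $\mu_x$ on $\mathcal X$ for each instance $x$.
> 1. For each $c\in\mathcal C$, form the expert $\bar c(x)=\operatorname{sign}\big(\int c\,d\mu_x\big)$.
> 2. Run Multiplicative Weights on these experts with learning rate $\sqrt{8\log|\mathcal C|/T}$.

*Proof.* By Fact A1, it suffices to find, for each comparator, an expert that is correct whenever the comparator is not charged.

For (1), let $\mu_x$ be uniform on $B(x,\gamma)$. This is a box with sides at least $\gamma$, so $\mu_x$ is $(1/\gamma)$-spread. If $h\equiv y$ on the box and $\varrho(h,c)\le\gamma/3$, then $\mu_x(c\ne y)\le1/3$. Hence $\bar c(x)=y$. Halving over the same experts gives the mistake bound.

For (2), $yf(x)>\gamma$ implies $\operatorname{sign}f\equiv y$ on $B(x,\gamma/L)$, so (1) applies.

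For (3), let $\mu_x$ be the law of $\psi^{-1}(x+\sigma z)$. We have $\psi'\le4(1+|\psi|)^2$. With $\varphi$ the standard normal density, each marginal density is therefore at most $\frac4\sigma\sup_g\varphi(g)(2+|g|)^2\le10/\sigma$. Thus $\varrho(h\circ\psi,c)\le\sigma\varepsilon/20$ implies $|\mathbb E\,h(x+\sigma z)-\int c\,d\mu_x|\le\varepsilon$, as required. ∎

We will bound widths using the following estimate.

**Lemma 2.** *Let $Z\subset\mathbb R^d$ be compact and null. Suppose its intersection with every compact axis-parallel box, possibly degenerate, has at most $b$ connected components. Then $\operatorname{wd}(Z+[-\eta,\eta]^d)\le2db\eta$.*

*Proof.* Set $Z_0=Z$ and $Z_l=Z_{l-1}+[-\eta,\eta]e_l$. The intersection of $Z_{l-1}$ with a line parallel to $e_l$ is a projection of the intersection of $Z$ with a box. It therefore has at most $b$ components, and the line meets $Z_l\setminus Z_{l-1}$ in length at most $2b\eta$. By Fubini's theorem, an $M$-spread measure gives $Z_l\setminus Z_{l-1}$ mass at most $2b\eta M$. Sum over $l$. ∎

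## 5 Competing with a Definable Class

In this section, constants may depend on the definable family but never on the scale.

**Theorem 3.** *If $\mathcal H$ is definable and $k=\dim\mathcal H$, then $\mathsf N(\mathcal H,\beta)=O(\beta^{-k})$ for $0<\beta\le1$.*

**High-Level Strategy.** We replace each classifier by its signed distance function, which is Lipschitz in the input. For each parameter we select $k$ inputs whose parameter gradients control those of all other inputs. The locations of these inputs and the function values there form new, bounded coordinates. There are $k(d+1)$ coordinates, but they range over a set of dimension at most $k$. We discretize this set.

**Lemma 4.** *Let $f:\Theta\times\mathcal X\to[-1,1]$ be definable, with $\dim\Theta\le k$ and every $f(\theta,\cdot)$ $L$-Lipschitz. For $0<\eta\le1$, the family $\{f(\theta,\cdot)\}$ has an $\eta$-cover of size $O(\eta^{-k})$ in the supremum norm.*

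*Proof.* We induct on $k$, using Facts A2–A5. If $k=0$, then $\Theta$ is finite. Otherwise, cell decomposition lets us assume that $\Theta$ is open in $\mathbb R^k$. By induction, we may delete from $\Theta$ the closure of any definable set of smaller dimension.

*Step 1: regularity.* Let $D\subseteq\Theta\times(0,1)^d$ be the open set of points near which $f$ is $C^1$. Its complement has dimension less than $k+d$. After a deletion, each fiber $D_\theta$ is dense in $\mathcal X$. Approximating $x$ by points of $D_\theta$ and using the Lipschitz bound shows that $f(\cdot,x)$ is continuous for every $x\in\mathcal X$.

Suppose $\xi(\theta)\in D_\theta$ is differentiable in a direction $v$, and put $y(\theta)=f(\theta,\xi(\theta))$. The chain rule gives

$$|\langle\nabla_\theta f(\theta,\xi(\theta)),v\rangle|\le|\partial_vy(\theta)|+L\|\partial_v\xi(\theta)\|_1.\tag{1}$$

*Step 2: bounded gradients.* Let $K_\theta=\{\nabla_\theta f(\theta,x):x\in D_\theta\}$. We claim that $K_\theta$ is bounded for all $\theta$ outside a set of dimension less than $k$.

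If not, there are an index $i$ and a segment $I\subset\Theta$ parallel to $e_i$ such that the $i$th coordinate is unbounded on $K_\theta$ for all $\theta\in I$. Choose $\xi_R(\theta)\in D_\theta$, definably in $(R,\theta)$, at which this coordinate exceeds $R$ in absolute value. Integrate (1) along $I$. The functions being differentiated on the right take values in $[-1,1]$, so Fact A4 gives $R|I|\le C$ with $C$ independent of $R$. This is impossible. After a deletion, every $K_\theta$ is bounded.

*Step 3: new coordinates.* Every nonempty bounded set $K\subset\mathbb R^k$ contains $k$ vectors, possibly repeated, whose combinations with coefficients in $[-2,2]$ include all of $K$. To see this, choose from $K$ a basis of its span whose absolute determinant is at least half the supremum, and apply Cramer's rule.

Choose definably $\xi_1(\theta),\dots,\xi_k(\theta)\in D_\theta$ whose gradients have this property for $K_\theta$. Put

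$$\Psi(\theta)=\big(\xi_j(\theta),\,f(\theta,\xi_j(\theta))\big)_{j\le k}\in[-1,1]^{k(d+1)}.$$

After another deletion, $\Psi$ is $C^1$. By (1),

$$|\langle\nabla_\theta f(\theta,x),v\rangle|\le2(1+L)\,\|\partial_v\Psi(\theta)\|_1\qquad\text{for all }(\theta,x)\in D,\ v\in\mathbb R^k.\tag{2}$$

*Step 4: discretization.* By Fact A5, $O(\eta^{-k})$ open cubes $Q$ of side $\eta$ cover $\Psi(\Theta)$. Each open set $\Psi^{-1}(Q)$ has $O(1)$ components. It suffices to show that $f(\cdot,x)$ oscillates by $O(\eta)$ on each component, uniformly in $x$.

For a dense set of $x$, the set $D^x=\{\theta:(\theta,x)\in D\}$ is dense in $\Theta$. Fix such an $x$, and let $J$ be the image of $\Psi^{-1}(Q)\cap D^x$ under $f(\cdot,x)$. It is a finite union of points and intervals. For $t\in J$, choose $\vartheta(t)\in\Psi^{-1}(Q)\cap D^x$ with $f(\vartheta(t),x)=t$, definably in $(x,Q,t)$. Differentiating and applying (2), we get

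$$1\le2(1+L)\,\|(\Psi\circ\vartheta)'(t)\|_1$$

for all but finitely many $t\in J$. Since $\Psi\circ\vartheta$ stays in $Q$, integration and Fact A4 give $|J|=O(\eta)$.

By continuity, $f(\cdot,x)$ maps each component of $\Psi^{-1}(Q)$ to an interval contained in $\overline J$. This proves the oscillation bound for a dense set of $x$. The Lipschitz condition extends it to all $x$. ∎

*Proof of Theorem 3.* Equivalent classifiers are at $\varrho$-distance zero, so we may assume $\dim\Theta=k$. Apply Lemma 4 to the definable, $2$-Lipschitz functions

$$f_\theta(x)=\min\{1,\operatorname{dist}(x,h_\theta^{-1}(-1))\}-\min\{1,\operatorname{dist}(x,h_\theta^{-1}(1))\},$$

where the distance to the empty set is infinite.

Suppose $\|f_\theta-f_{\theta'}\|_\infty\le\eta<1$ and $h_\theta(x)\ne h_{\theta'}(x)$. One of $f_\theta(x),f_{\theta'}(x)$ is nonnegative and the other is nonpositive, so $|f_\theta(x)|\le\eta$. Hence $x$ lies within $\eta$ of the boundary $Z_\theta$ of $h_\theta^{-1}(1)$ in $\mathcal X$. The sets $Z_\theta$ form a definable family of compact null sets. Lemma 2 and Fact A4 give $\varrho(h_\theta,h_{\theta'})=O(\eta)$. ∎

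The next theorem gives the matching lower bounds.

**Theorem 5.** *Let $\mathcal H$ be definable with $k=\dim\mathcal H\ge1$. Then $\mathsf{vc}(\mathcal H)\ge k$ and $\mathsf M_\gamma(\mathcal H)\ge k\log_2(1/\gamma)-O(1)$. As $\gamma\to0$ and $T/\log(1/\gamma)\to\infty$,*

$$\mathsf{Reg}_{T,\gamma}(\mathcal H)\ge(1-o(1))\sqrt{\tfrac T2\,k\log(1/\gamma)}.$$

We first find $k$ independent thresholds inside the class.

**Lemma 6.** *There are $c>0$, affine maps $\ell_1,\dots,\ell_k:[-1,1]\to(0,1)^d$, and classifiers $h^b\in\mathcal H$ for $b\in[-1,1]^k$, such that*

$$h^b\equiv\operatorname{sign}(u-b_j)\quad\text{on }B\big(\ell_j(u),\,c|u-b_j|\big)\qquad\text{for all }j\text{ and all }u\ne b_j.$$

*Proof.* Restrict to a $k$-dimensional cell of representatives. We may then assume that $\Theta$ is open in $\mathbb R^k$ and its points are pairwise inequivalent.

Let $Z$ be the boundary of $\{(\theta,x):h_\theta(x)=1\}$ in $\Theta\times(0,1)^d$. There is a relatively closed definable set $E\subseteq Z$, of dimension at most $k+d-2$, outside which $Z$ is a $C^1$ hypersurface. Near each point of $Z\setminus E$, the label is constant on each side. Let $W$ consist of the points where the two constants differ. By changing labels only on $Z$, we obtain a function $\bar h$ that is locally constant outside $E\cup W$.

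Take a $C^1$ cell decomposition compatible with these sets, and shrink $\Theta$ to one of its open base cells. Every cell above $\Theta$ now projects submersively onto $\Theta$, and every fiber $Z_\theta$ is null. In particular, a normal vector $(n_\theta,n_x)$ to $W$ always has $n_x\ne0$.

We claim that, above some $\theta^*$, the vectors $n_\theta$ span $\mathbb R^k$. Otherwise, choose definably a unit vector $v(\theta)$ orthogonal to all such vectors above $\theta$. This field is $C^1$ on an open set, so it has a nonconstant integral curve $\vartheta(t)$.

The set $\{(t,x):(\vartheta(t),x)\in E\}$ is a finite union of $C^1$ manifolds of dimension at most $d-1$. The corresponding set for $W$ is a $d$-dimensional $C^1$ manifold with normal $(0,n_x)$, so its projection to $x$ has rank less than $d$ everywhere. By Sard's theorem, both sets project to null subsets of $\mathcal X$. For almost every $x$, the value $\bar h(\vartheta(t),x)$ is therefore constant in $t$. All the parameters $\vartheta(t)$ are then equivalent, a contradiction.

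Choose points $(\theta^*,x_j)\in W$, $j\le k$, with linearly independent vectors $n_\theta$. Near the $j$th point, let $G_j$ be a $C^1$ defining function of $W$ with nonzero gradient, such that $h=\operatorname{sign}G_j$ off $W$. Put $w_j=\nabla_xG_j(\theta^*,x_j)\ne0$. The equations

$$G_j\big(\theta,\,x_j+\phi_j(\theta)w_j\big)=0,\qquad\phi_j(\theta^*)=0,$$

define $C^1$ functions with $\nabla\phi_j(\theta^*)=-\nabla_\theta G_j(\theta^*,x_j)/\|w_j\|_2^2$. Hence $\phi=(\phi_1,\dots,\phi_k)$ is a local diffeomorphism.

For small $a>0$, set $\ell_j(u)=x_j+auw_j$ and $h^b=h_{\phi^{-1}(ab)}$. Then

$$\operatorname{sign}(u-b_j)\,G_j\big(\phi^{-1}(ab),\ell_j(u)\big)\ge\tfrac12a\|w_j\|_2^2\,|u-b_j|.$$

Since $G_j$ is locally Lipschitz, the conclusion holds for small $c$. ∎

*Proof of Theorem 5.* The points $\ell_j(0)$ are shattered, so $\mathsf{vc}(\mathcal H)\ge k$.

For the mistake bound, run $\lfloor\log_2(c/\gamma)\rfloor$ rounds of bisection on each segment, always contradicting the learner. Let $b_j$ be the midpoint of the final interval. It is at distance at least $\gamma/c$ from every query on its segment, so $h^b$ is never charged.

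For the regret, we use independent uniform labels and let each instance depend only on earlier labels. Every learner then makes $T/2$ mistakes in expectation, and it remains to bound $\mathbb E\,\mathsf{OPT}^\gamma_{\mathsf{pert}}$. Fix $\delta\in(0,1)$ and put

$$\Gamma=\log(c/\gamma),\qquad n=\big\lfloor\min\{\Gamma^2,\sqrt{T\Gamma}\}\big\rfloor,\qquad l=\lfloor T/(kn)\rfloor,\qquad\lambda=\sqrt{2(1-\delta)\Gamma/n}.$$

Then $\lambda\to0$ and $knl/T\to1$. Each segment receives $n$ blocks of $l$ rounds. We describe the construction for one segment $\ell_j$.

Let $\pi_0$ be the uniform density on $[-\frac12,\frac12]$. In block $i$, repeat the instance $\ell_j(u_i)$, where $u_i$ is the median of $\pi_{i-1}$. Let $Y_i$ be the sum of the block's labels divided by $\sqrt l$, and define

$$V_i(b)=Y_i\operatorname{sign}(u_i-b),\qquad\pi_i(b)=\pi_{i-1}(b)\big(1+\tanh(\lambda V_i(b))\big).$$

Because $u_i$ is a median, $\pi_i$ is a probability density. At the end, draw $b$ from $\pi_n$.

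If $b$ were instead drawn independently from $\pi_0$, symmetry would make the $V_i(b)$ independent copies of $Y_1$. The actual joint law has density $\prod_i(1+\tanh\lambda V_i)$ with respect to that one. So the $V_i=V_i(b)$ are i.i.d., with the law of $Y_1$ reweighted by $1+\tanh(\lambda\,\cdot)$.

We have $\mathbb EY_1^2=1$ and $\mathbb EY_1^4\le3$. Also $\log(1+\tanh z)=z-\log\cosh z$, which has absolute value at most $2|z|$. Consequently,

$$\mathbb EV_i=\lambda+O(\lambda^3),\qquad\mathbb EV_i^2=1,\qquad\mathbb E\log(1+\tanh\lambda V_i)=\tfrac12\lambda^2+O(\lambda^4),$$

and $\log(1+\tanh\lambda V_i)$ has variance at most $4\lambda^2$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\sum_iV_i\ge(1-\delta)n\lambda\qquad\text{and}\qquad\pi_n(b)\le e^{(1-\delta/2)\Gamma}.$$

The probability that the second inequality holds while $b$ lies within $\gamma/c=e^{-\Gamma}$ of some $u_i$ is at most $2ne^{-\delta\Gamma/2}=o(1)$.

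If both inequalities hold and $b$ is not that close to a query, set $b_j=b$. Otherwise take whichever $b_j\in\{-1,1\}$ has $\sum_iV_i(b_j)\ge0$. For small $\gamma$, the classifier $h^{(b_1,\dots,b_k)}$ is constant on the $\gamma$-ball around every query. Its loss on segment $j$ is $\frac12\big(nl-\sqrt l\sum_iV_i(b_j)\big)$.

In the remaining $T-knl$ rounds, repeat the first instance with fresh labels. Altogether,

$$\frac T2-\mathbb E\,\mathsf{OPT}^\gamma_{\mathsf{pert}}\ge\frac k2\sqrt l\,(1-\delta-o(1))\,n\lambda=\big((1-\delta)^{3/2}-o(1)\big)\sqrt{kT\Gamma/2}.$$

Since $\delta$ was arbitrary, the theorem follows. ∎

## 6 Refined Results for Semialgebraic Classes

The repeated selections in Lemma 4 give poor control of the constant. We obtain an explicit bound by a different argument. In this section all constants are absolute.

**Theorem 7.** *For every $(p,s,\Delta)$-semialgebraic class and every $0<\beta\le1/3$,*

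$$\mathsf N(\mathcal H,\beta)\le\left(s^{C}(pd\Delta)^{Cd}\,\frac{\log(1/\beta)}{\beta}\right)^{p}.$$

**High-Level Strategy.** For each member of a packing, we sample constraints that it satisfies, at a rate growing exponentially with the distance from its boundaries. We then solve a nearest-point problem subject to these constraints. At most $p$ constraints are tight at the solution, and we regard them as a code for the member.

Counting all codes at resolution $r$ would give an exponent of order $pd$. However, Lemma 8 shows that a tight constraint has many violated constraints nearby. Hence the codes likely to produce any one solution carry only a small total weight of grid cubes. Lemma 9 turns this fact into the exponent $p$.

**Lemma 8.** *Let $\mathcal P$ be a finite family of polynomials on $\mathbb R^d$ such that each partial derivative of a member is a member or zero. Let $\tau\in\{\pm1\}^{\mathcal P}$, let $\kappa>0$, and put*

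$$O=\{(x,t)\in\mathbb R^{d+1}:\ t>0,\ \tau_PP(x)>\kappa t\text{ for all }P\in\mathcal P\}.$$

*If $w\notin O$, then $\operatorname{vol}\big((w+[-r,r]^{d+1})\setminus O\big)\ge r^{d+1}$ for every $r>0$.*

*Proof.* We first show that every axis-parallel line meets $O$ in an interval, possibly empty. This is clear in the $t$ direction. In any other direction, Thom's lemma (Fact A6) says that the conditions $\tau_PP>0$ define an interval. Each $P$ is monotone there, because its derivative has constant sign. The stronger conditions $\tau_PP>\kappa t$ therefore also define an interval.

It follows that from any point outside $O$, and for any coordinate direction, one of the two rays avoids $O$. Let $A_l$ be the part of $w+([-r,r]^l\times\{0\})$ outside $O$. Then $A_0=\{w\}$, and Fubini's theorem gives $\operatorname{vol}_l(A_l)\ge r\operatorname{vol}_{l-1}(A_{l-1})$. ∎

**Lemma 9.** *Let $F:\mathbb R^p\times\mathbb R^{n-p}\to\mathbb R^n$ be a polynomial map of degree at most $\Delta$, with $\Delta\ge2$, and put $J=\det DF$. Let $1/r$ be an integer, and define*

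$$M_F(\theta)=\max_Q\int_{\mathbb R^{n-p}}\mathbb 1[F(\theta,v)\in Q]\,|J(\theta,v)|\,dv,$$

*where $Q$ ranges over the open grid cubes of side $r$ in $(0,1)^n$. Then*

$$\int_{\mathbb R^p}M_F(\theta)\,d\theta\le(n\Delta)^{Cn}\,r^{n-p}.$$

*Proof.* If $n=p$, the claim follows directly from the area formula and Bézout's inequality (Fact A6). Assume $n>p$. For a set $I$ of coordinates, let $F_I$ denote the corresponding components of $F$.

Put $A=\sqrt{\det(D_vF^\top D_vF)}$. By the Cauchy–Binet formula, $A^2=\sum_{|I|=n-p}(\det D_vF_I)^2$. Applying the area formula and Bézout's inequality to each $F_I(\theta,\cdot)$ gives

$$\int\mathbb 1[F(\theta,v)\in Q]\,A\,dv\le(2\Delta)^nr^{n-p}.$$

On the open set $\Omega=\{J\ne0,\ F\in(0,1)^n\}$ we have $A>0$. There put $\omega=|J|/A$. Let $\omega^*(\theta)$ be the supremum of $\omega$ on the fiber $\Omega_\theta$, or zero if the fiber is empty. It suffices to prove

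$$\int\omega^*(\theta)\,d\theta\le(n\Delta)^{O(n)}.\tag{3}$$

The polynomial $R=J\prod_iF_i(1-F_i)$ is nonzero on $\Omega$ and vanishes on its boundary. For $\delta\in\{1,\frac12,\frac13,\dots\}$, consider

$$g_\delta=\omega^{-2}+\delta\big(R^{-2}+\|v-v_0\|_2^2\big).$$

This function attains its minimum on every nonempty fiber $\Omega_\theta$. As $\delta\to0$, the value of $\omega$ at a minimizer tends to $\omega^*(\theta)$.

Changing $v_0$ translates $\nabla_vg_\delta$. By the theorems of Sard and Fubini, we can fix $v_0$ so that, for all these $\delta$ and almost every $\theta$, all critical points of $g_\delta(\theta,\cdot)$ are nondegenerate. Let $\Sigma_\delta\subseteq\Omega$ be the set of pairs $(\theta,v)$ with $v$ a nondegenerate critical point. Fatou's lemma gives

$$\int\omega^*\,d\theta\le\liminf_{\delta\to0}\int\sum_{v:(\theta,v)\in\Sigma_\delta}\omega(\theta,v)\,d\theta.\tag{4}$$

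The set $\Sigma_\delta$ is locally a smooth graph $v=v(\theta)$. It is cut out nonsingularly by the $n-p$ equations $R^3\nabla_vg_\delta=0$, which are polynomial of degree $O(n\Delta)$. On such a graph, put $\phi(\theta)=F(\theta,v(\theta))$. Column operations give $J=\det[D\phi\mid D_vF]$. Every maximal minor of $D_vF$ is at most $A$ in absolute value, so Laplace expansion gives

$$\omega\le\sum_{|I|=p}|\det D\phi_I|.$$

By the area formula, the contribution of one $I$ to (4) is the integral, over $z\in(0,1)^p$, of the number of points of $\Sigma_\delta$ with $F_I=z$ and $\det D\phi_I\ne0$. These points are nonsingular solutions of $n$ polynomial equations of degree $O(n\Delta)$. There are at most $(n\Delta)^{O(n)}$ of them. Summing over $I$ proves (3). ∎

*Proof of Theorem 7.* Let $h_{\theta_1},\dots,h_{\theta_N}$, with $N\ge2$, have pairwise $\varrho$-distance greater than $\beta$. It suffices to bound $N$, since a maximal separated set is a cover.

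*Step 1: removing degeneracies.* Replace each defining polynomial $P$ by the pair

$$P^\pm=P\pm\zeta(1+x_1+\dots+x_d)^\Delta,$$

and replace its three-valued sign by $\frac12(\operatorname{sign}P^++\operatorname{sign}P^-)$. As $\zeta\downarrow0$, the modified classifiers converge pointwise to the original ones. Each of the finitely many strict separation inequalities is witnessed by a single measure. By dominated convergence, all of them survive for small $\zeta$.

Let $\mathcal P$ be the family of all $x$-derivatives of orders $0$ through $\Delta$ of the new polynomials. Its size is $S\le2s(\Delta+1)^d$. By avoiding finitely many values of $\zeta$, we ensure that $P(\theta_i,\cdot)\not\equiv0$ for all $i$ and all $P\in\mathcal P$.

Let $Z_i\subset\mathcal X$ be the union of $\partial\mathcal X$ and the zero sets of these polynomials at $\theta_i$. By Fact A6, Lemma 2 applies to $Z_i$ with $b=S(2\Delta)^{2d}+2d$. Define $\eta$ by $1/\eta=\lceil8db/\beta\rceil$. The $2\eta$-neighborhood of each $Z_i$ then has width at most $\beta/2$.

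For $i\ne i'$, the two classifiers must therefore disagree at a point outside both neighborhoods. So there is a closed cube $X_{ii'}\subset(0,1)^d$ of radius $2\eta$ on which no $P(\theta_i,\cdot)$ or $P(\theta_{i'},\cdot)$ vanishes, and on which some $P\in\mathcal P$ has opposite signs at the two parameters. Fix $\kappa>0$ smaller than all these absolute values on all these cubes. The final bound will not depend on $\kappa$.

*Step 2: the constraints.* Put $m=d+1$ and $r=\eta/q$, for a positive integer $q$ chosen later. For each $i$, define

$$U_i=\{(x,t)\in(0,1)^m:\ |P(\theta_i,x)|>\kappa t\text{ for all }P\in\mathcal P\},$$

$$\lambda_i(w)=\exp\big(\min\{\operatorname{dist}(w,\mathbb R^m\setminus U_i),\eta\}/r\big)\qquad(w\in U_i).$$

An *$i$-constraint* is a pair $(w,P)\in U_i\times\mathcal P$, with $w=(x,t)$. It requires of $\theta\in\mathbb R^p$ that

$$\tau P(\theta,x)\ge\kappa t,\qquad\text{where }\tau=\operatorname{sign}P(\theta_i,x).$$

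The parameter $\theta_i$ satisfies every $i$-constraint. Equip the $i$-constraints with the measure $\lambda_i(w)\,dw$ times counting measure on $\mathcal P$. Let $\Lambda_i(\theta,A)$ be the mass of those that $\theta$ violates and that have $w\in A$. Write $\Lambda_i(\theta)=\Lambda_i(\theta,\mathbb R^m)$. We need two properties of these masses.

First, for all $\theta$ and all $i\ne i'$,

$$\Lambda_i(\theta)+\Lambda_{i'}(\theta)\ge\eta^me^q.\tag{5}$$

Indeed, $X_{ii'}\times[\frac12-2\eta,\frac12+2\eta]$ lies in $U_i\cap U_{i'}$. On the concentric cube of radius $\eta$, both intensities equal $e^q$. At each point of that cube, some $P$ gives incompatible constraints for $i$ and $i'$.

Second, let $Q$ be an open grid cube of side $r$ in $(0,1)^m$, and let $3Q$ be the concentric cube of side $3r$. If an $i$-constraint $(w,P)$ with $w\in Q$ is tight at $\theta$, then

$$r^m\lambda_i(w)\le a_i(\theta,Q):=e\big(r^m+\Lambda_i(\theta,3Q)\big).\tag{6}$$

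This is immediate if $w$ is within $r$ of the complement of $U_i$, since then $\lambda_i(w)\le e$. Otherwise the cube $K=w+[-r,r]^m$ lies in $U_i\cap3Q$. On $K$, all the signs $\tau$ are constant and $\lambda_i\ge\lambda_i(w)/e$. Apply Lemma 8 with these signs to the polynomials of $\mathcal P$ at the parameter $\theta$. Tightness gives $w\notin O$. So a subset of $K$ of volume at least $r^m$ carries a tight or violated constraint. Tight constraints lie on finitely many graphs over $x$, which are null. This proves (6).

The cubes $3Q$ overlap at most $3^m$ times, so

$$\sum_Qa_i(\theta,Q)\le e\,3^m\big(1+\Lambda_i(\theta)\big).\tag{7}$$

*Step 3: a random program.* Fix $i$. Draw a Poisson process $\Pi$ of $i$-constraints with the finite intensity measure above. Independently, draw $z$ uniformly from $(0,r)^p$. The set of parameters satisfying $\Pi$ is closed and contains $\theta_i$. Let $\hat\theta$ be a point of this set nearest to $z$ in Euclidean distance.

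For fixed $(x_l,P_l,\tau_l)_{l\le j}$, Sard's theorem shows that almost every $(t_1,\dots,t_j)$ is a regular value of $\theta\mapsto(\tau_lP_l(\theta,x_l)/\kappa)_{l\le j}$. Almost surely, this holds for every tuple of distinct points of $\Pi$. The constraints tight at $\hat\theta$ then have linearly independent gradients, so their number $j$ is at most $p$.

Call these constraints $(w_l,P_l)$, $l\le j$. By the Lagrange multiplier rule, there is $\nu\in\mathbb R^j$ such that $(z,w_1,\dots,w_j)=F(\hat\theta,\nu,x_1,\dots,x_j)$, where

$$F(\theta,\nu,x_1,\dots,x_j)=\Big(\theta-\sum_{l\le j}\nu_l\nabla_\theta P_l(\theta,x_l),\ \big(x_l,\ \tau_lP_l(\theta,x_l)/\kappa\big)_{l\le j}\Big).$$

This is a polynomial map of degree at most $\Delta$ from $\mathbb R^{n_j}$ to itself, with $n_j=p+jm$. Write $v=(\nu,x_1,\dots,x_j)$. The choices of $(P_l,\tau_l)_{l\le j}$ give a list $\mathcal G_j$ of $(2S)^j$ such maps. This list does not depend on $i$.

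*Step 4: counting solutions.* Count the triples consisting of a $j$-subset of $\Pi$ with $j\le p$, its map $F$, and a preimage $(\theta,v)$ of $(z,w_1,\dots,w_j)$ for which $\theta$ violates nothing in $\Pi$. By Step 3, this count is almost surely at least one. A fixed $\theta$ violates nothing in $\Pi$ with probability $e^{-\Lambda_i(\theta)}$. Mecke's formula (Fact A7) therefore gives

$$1\le\sum_{j=0}^p\frac{r^{-p}}{j!}\sum_{P_1,\dots,P_j}\int_{(0,r)^p\times U_i^j}\ \prod_{l\le j}\lambda_i(w_l)\sum_{(\theta,v)\in F^{-1}(z,w)}e^{-\Lambda_i(\theta)}\ dz\,dw,$$

where $F$ uses the signs $\tau_l=\operatorname{sign}P_l(\theta_i,x_l)$. Critical values of $F$ and boundaries of grid cubes are null and can be ignored.

At every preimage, all $j$ constraints are tight. So if $w_l\in Q_l$, then (6) bounds $\lambda_i(w_l)$ by $r^{-m}a_i(\theta,Q_l)$. Insert this bound, sum over all choices of signs, and apply the area formula. We obtain

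$$1\le\sum_{j=0}^p\frac{r^{-n_j}}{j!}\sum_{F\in\mathcal G_j}\int e^{-\Lambda_i(\theta)}\sum_{Q_1,\dots,Q_j}\prod_{l\le j}a_i(\theta,Q_l)\int\mathbb 1\big[F\in(0,r)^p\times Q_1\times\dots\times Q_j\big]\,|\det DF|\,dv\,d\theta.$$

The inner integral is at most $M_F(\theta)$. Using (7) and the inequality $(1+\Lambda)^j/j!\le2^{j+1}e^{\Lambda/2}$, we get

$$1\le2\sum_{j=0}^p(2e\,3^m)^j\,r^{-n_j}\sum_{F\in\mathcal G_j}\int e^{-\Lambda_i(\theta)/2}M_F(\theta)\,d\theta.\tag{8}$$

*Step 5: summing over the packing.* By (5), at each $\theta$ at most one index has $\Lambda_i(\theta)<\eta^me^q/2$. Hence

$$\sum_ie^{-\Lambda_i(\theta)/2}\le1+N\exp(-\eta^me^q/4).$$

Sum (8) over $i$ and apply Lemma 9. Its factor $r^{n_j-p}$ cancels all of $r^{-n_j}$ except $r^{-p}$. Since $n_j\le3pd$, we find

$$N\le(Gq/\eta)^p\big(1+N\exp(-\eta^me^q/4)\big),\qquad\text{where }G=s(pd\Delta)^{C'd}.$$

Put $u=Gp/\eta\ge8$ and $q=\lceil(2m+8)\log u\rceil$. Then $\eta^me^{q/2}\ge u^4$ and $e^{q/2}\ge q$. Therefore

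$$\eta^me^q/4\ge2uq\ge\log2+p\log(Gq/\eta),$$

and so $N\le2(Gq/\eta)^p$. Finally, $1/\eta\le s(pd\Delta)^{O(d)}/\beta$ and $q\le s(pd\Delta)^{O(d)}\log(1/\beta)$. The theorem follows. ∎

Both main terms of the resulting mistake bound are necessary.

**Theorem 10.** *There is an absolute constant $C$ such that, whenever $\Delta\ge(2pd)^C$ and $\gamma\le1/\Delta$, some $(p,1,\Delta)$-semialgebraic class has*

$$\mathsf M_\gamma(\mathcal H)=\Omega\big(p\log(1/\gamma)+pd\log\Delta\big).$$

*Proof.* It suffices to obtain each term separately and take the harder class.

For the first term, use $\operatorname{sign}\prod_{j\le p}(x_1-\theta_j)$, with $\theta_j$ in the middle half of $[(j-1)/p,\,j/p]$. Bisection in each of these intervals forces $p\lfloor\log_2(1/(8p\gamma))\rfloor=\Omega(p\log(1/\gamma))$ mistakes.

For the second, put $m=\lfloor\Delta^{1/4}\rfloor$ and $n=m^3$. Partition $\mathcal X$ into $m^d$ cubes of side $1/m$. Label as many as possible by pairs $(j,a)$ with $j\le p$ and $1\le a\le A:=\lfloor m^d/p\rfloor$. Let $\phi_\theta$ equal $a-\theta_j$ on cube $(j,a)$ and zero on unlabeled cubes. Let $\xi(x)$ have independent coordinates $\operatorname{Bin}(n,x_l)/n$, and consider the Bernstein polynomial

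$$P(\theta,x)=\mathbb E\,\phi_\theta(\xi(x)).$$

Its degree is at most $nd+1\le\Delta$.

If $x$ is within $1/(4m)$ of the center of a cube, Hoeffding's inequality shows that $\xi(x)$ leaves that cube with probability at most $2de^{-m/8}$. For $\theta_j\in\{\frac12,\frac32,\dots,A+\frac12\}$ and $C$ large, it follows that

$$|P(\theta,x)-\phi_\theta(x)|\le4dm^de^{-m/8}<\tfrac12.$$

Since $\gamma\le1/(4m)$, the classifier $\operatorname{sign}P(\theta,\cdot)$ equals $\operatorname{sign}(a-\theta_j)$ on the $\gamma$-ball around the center of cube $(j,a)$. Binary search for each $\theta_j$ forces $p\lfloor\log_2(A+1)\rfloor=\Omega(pd\log\Delta)$ mistakes. ∎

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- M. Blanchard, A. Shetty and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
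- A. Block, A. Rakhlin and M. Simchowitz. Oracle-efficient smoothed online learning for piecewise continuous decision making. arXiv:2302.05430, 2023.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.*, 2006.
- A. Daniely, I. Mehalel and E. Mossel. Online learning of neural networks. arXiv:2505.09167, 2025.
- A. Daniilidis and D. Drusvyatskiy. Sweeping by a tame process. *Ann. Inst. Fourier*, 2017.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- R. Gilad-Bachrach, A. Navot and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.
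- N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *J. ACM*, 2024.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.
- H. Johnson and M. Laskowski. Compression schemes, stable definable families, and o-minimal structures. *Discrete Comput. Geom.*, 2010.
- A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim and S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
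- J. Maříková and E. Walsberg. The Hausdorff dimension of metric spaces definable in o-minimal expansions of the real field. arXiv:1510.07196, 2015.
- O. Montasser, A. Shetty and N. Zhivotovskiy. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv, April 2025.
- A. Onshuus and A. Quiroz. Metric entropy estimation using o-minimality theory. arXiv:1511.07098, 2015.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 1999.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## Appendix A: Auxiliary Results

The proofs use the following standard facts. For A2–A4, see van den Dries (1998).

**Fact A1** (Cesa-Bianchi and Lugosi, 2006). With $N$ experts, Halving makes at most $\log_2N$ mistakes if some expert makes none. Multiplicative Weights with learning rate $\sqrt{8\log N/T}$ has expected regret at most $\sqrt{(T/2)\log N}$.

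**Fact A2 (cells and dimension).** Any finitely many definable sets and maps admit a compatible finite cylindrical decomposition into $C^1$ cells, on each of which the maps are $C^1$. A $k$-dimensional cell is definably diffeomorphic to an open subset of $\mathbb R^k$. Definable maps do not increase dimension. For nonempty definable $A$, we have $\dim(\overline A\setminus A)<\dim A$. If all fibers over a definable base have dimension $e$, the total set has dimension $e$ plus that of the base.

**Fact A3 (choice).** Every definable family of nonempty sets has a definable selection. Every definable equivalence relation has a definable set of representatives.

**Fact A4 (uniform finiteness).** The sets in a definable family have a uniformly bounded number of connected components. In a definable family of functions of one real variable, each domain splits into a uniformly bounded number of points and intervals, with the function $C^1$ and monotone on each interval. Consequently, if a member $g$ takes values in an interval of length $a$, then $\int|g'|\le Ca$, where $C$ depends only on the family.

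**Fact A5** (Yomdin and Comte, 2004). For $0<\eta\le1$, a bounded definable set of dimension at most $k$ can be covered by $O(\eta^{-k})$ open cubes of side $\eta$.

**Fact A6** (see Bochnak et al., 1998).

- *Bézout.* A system of $n$ polynomial equations of degree at most $\Delta$ in $n$ variables has at most $\Delta^n$ nonsingular solutions.
- *Thom.* For a finite family of univariate polynomials closed under differentiation, every assignment of signs defines an interval, a point or the empty set.
- *Milnor–Thom.* A real variety in $\mathbb R^n$ defined by equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{n-1}$ connected components. In particular, for $\Delta\ge2$, the zero set in $\mathbb R^d$ of a polynomial of degree at most $\Delta$ has at most $(2\Delta)^{2d}$ components in a box $\prod_l[a_l,b_l]$. To see this, add the equations $y_l^2=(x_l-a_l)(b_l-x_l)$ and project.

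**Fact A7** (Mecke's formula; Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\Pi$ with finite intensity measure $\mu$ and a nonnegative measurable function $g$,

$$\mathbb E\sum_{(c_1,\dots,c_j)}g(c_1,\dots,c_j,\Pi)=\int\mathbb E\,g\big(c_1,\dots,c_j,\Pi\cup\{c_1,\dots,c_j\}\big)\,d\mu^{\otimes j},$$

where the sum runs over ordered tuples of distinct points of $\Pi$.
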